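\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}[1]{\|#1\|_{\mathbb T}}


\begin{document}
\title{Roots of Unity and the Spectrum of Deterministic Sampling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu showed that sparse trigonometric polynomials of degree $q$ in $d$ variables can be recovered from the $N$ points $(j,j^2,\ldots,j^d)/N$, $N$ prime, and in his simulations these points behave like random ones. We ask whether the Gram matrix of $M$ random columns of the sampling matrix can tell the two samplings apart. It can. Let $q$ be fixed, $(\log N)^7\le d\le N$ and $M/N\to\tau\in(0,1)$. For almost all primes, the largest eigenvalue has the same limit $(1+\sqrt\tau)^2$ as for random points when $\tau\le1/4$, but it tends to $3\tau+3/2$ when $\tau>1/4$. For every prime, we determine both extreme eigenvalues in terms of the roots of unity of small order modulo $N$, and infinitely many primes have an earlier transition. The method also gives a central limit theorem for Weil sums with bounded coefficients, and recovery of random sparse polynomials from $(1+\epsilon)M\log D$ of these points, where $D=(2q+1)^d$.
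\end{abstract}

\section{Introduction}

This paper compares a deterministic sampling of multivariate trigonometric polynomials with random sampling. Write $e(t):=e^{2\pi it}$, $\Omega:=[-q,q]^d\cap\Z^d$ with $q\geq1$, and $D:=|\Omega|=(2q+1)^d$. The polynomials in question are
$$
f(x)=\sum_{k\in\Omega}c_k\,e(k\cdot x),\qquad x\in[0,1]^d .
$$
A set $X$ of $N$ points $x_j$ has the normalized $N\times D$ sampling matrix $\Phi$ with columns
$$
\phi_k:=N^{-1/2}\big(e(k\cdot x_j)\big)_j,\qquad k\in\Omega .
$$
Let $T$ be a uniformly random $M$-element subset of $\Omega$, and let $\Phi_T$ consist of the corresponding columns. We study
$$
G:=\Phi_T^*\Phi_T,\qquad \Sigma:=\frac ND\,\Phi\Phi^*,\qquad \kappa:=\|\Sigma\| .
$$
The extreme eigenvalues of $G$ measure how stably a polynomial with support $T$ is determined by its samples. The number $\kappa\ge1$ is the normalized upper frame bound, and $\kappa=1$ exactly when the columns form a tight frame.

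Unless another set is named, $N\ge2q+1$ is prime and $X$ consists of the {\em Weil points}
$$
x_j=(j,j^2,\ldots,j^d)/N \bmod 1,\qquad j\in\F_N ,
$$
also known as Korobov's $p$-set. Weil's bound for exponential sums leads to the following result on Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP).

\begin{thm}\cite{xu}\label{th:xu}
For $d<N$ and $k\ne l$ we have $|\langle\phi_k,\phi_l\rangle|\le(d-1)/\sqrt N$. If $N>(d-1)^2(2M-1)^2$, then every $f$ with at most $M$ non-zero coefficients is recovered by OMP and by BP.
\end{thm}

For random supports, the standard way to get past $M\approx\sqrt N$ is the next theorem, which goes back to Tropp \cite{tropp}.

\begin{thm}\cite[Theorem 14.1]{fr}\label{th:tropp}
There is an absolute constant $c>0$ with the following property. Let $A\in\C^{m\times n}$, $m\le n$, have unit columns whose inner products have modulus at most $\mu$, and let $\delta,\epsilon\in(0,1)$. If
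$$
\mu\le\frac{c\delta}{\log(n/\epsilon)},\qquad \frac Mn\|A\|^2\le\frac{c\delta^2}{\log(n/\epsilon)},
$$
then a uniformly random set $T$ of $M$ columns satisfies $\|A_T^*A_T-I\|\le\delta$ with probability at least $1-\epsilon$.
\end{thm}

If $2q+1=N$, then $\Sigma=I$. However, the case emphasized in \cite{xu} is that of fixed $q$ and growing $d$, and then the rows of $\Phi$ are not orthogonal. Theorem \ref{th:xu} gives only $\kappa\le N/D+(d-1)\sqrt N$, and with this bound Theorem \ref{th:tropp} does not reach $M=\sqrt N$. In \cite[Section 4]{xu}, the recovery rates and the extreme eigenvalues of $G$ are compared numerically with those for random points. This suggests our question: {\em for bounded degree $q$, do the Weil points have the same extreme eigenvalues as random points?}

The answer depends on $M/N$ and on the arithmetic of $N$. For $0<\tau<1$, set
\begin{equation}\label{eq:Lambda}
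\Lambda_\tau(\kappa):=
\begin{cases}
(1+\sqrt\tau)^2, & 1\le\kappa\le1+\tau^{-1/2},\\
\tau\kappa+\kappa/(\kappa-1), & \kappa>1+\tau^{-1/2}.
\end{cases}
\end{equation}
This function is continuous and non-decreasing in $\kappa$.

The paper is arranged as follows. In Section 2, for $d\ge(\log N)^2(\log\log N)^3$, we show that all noticeable dependence among boundedly many rows comes from $0$ and the roots of unity of small order in $\F_N$. In particular $\kappa\le(\log N)^{9/4}$ for all large primes. For fixed $q$ and $(\log N)^7\le d\le N$, we prove that $\kappa\to3$ along almost all primes. Section 3 contains the main result, Theorem \ref{th:main}: if $M/N\to\tau$, then
$$
\lambda_{\min}(G)\to(1-\sqrt\tau)^2,\qquad \lambda_{\max}(G)/\Lambda_\tau(\kappa)\to1
$$
in probability, whereas random points give the limits $(1\pm\sqrt\tau)^2$. So, for almost all primes, the two samplings separate exactly at $M=N/4$. In Section 4 we lower the dimension to $d\ge\log N(\log\log N)^4$, and treat the distribution of Weil sums and reconstruction by BP.

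Throughout, $N\to\infty$, and $q,d,M$ may depend on $N$. A quantity is {\em negligible} if it is $O(N^{-A})$ for every $A$. We write $\dist t$ for the distance from $t$ to $\Z$, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for Euler's function.

\section{The rows of the sampling matrix}

\subsection{Power sums and roots of unity}

For an integer vector $b=(b_j)$ indexed by the sampling points, set
$$
K(b):=\frac1D\sum_{k\in\Omega}e\Big(k\cdot\sum_jb_jx_j\Big).
$$
These numbers are the joint moments of the entries of $\sqrt N\phi_k$ for uniformly random $k$. In particular $\Sigma_{ij}=K(\delta_i-\delta_j)$, where the $\delta_j$ are the standard basis vectors. For the Weil points,
\begin{equation}\label{eq:K}
K(b)=\prod_{\nu=1}^d\cD(u_\nu/N),\qquad u_\nu:=\sum_jb_jj^\nu,\qquad \cD(t):=\frac1{2q+1}\sum_{|m|\le q}e(mt).
\end{equation}
Grouping $2q$ of the terms in consecutive pairs, and using $|\cos\pi t|\le1-4\dist t^2$, we get
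\begin{equation}\label{eq:D}
|\cD(t)|\le\frac{2q|\cos\pi t|+1}{2q+1}\le\exp(-2\dist t^2).
\end{equation}
We define the exceptional set
$$
\cE:=\{0\}\cup\{j\in\F_N^*:\ j\text{ has multiplicative order at most }(\log N)^{9/8}\}.
$$
For large $N$ it has at most $\frac23(\log N)^{9/4}$ elements.

We need one result on the logarithmic Mahler measure ${\rm m}(B):=\int_0^1\log|B(e(t))|\,dt$. It combines theorems of Kronecker and Dobrowolski.

\begin{thm}\cite{dob}\label{th:dob}
There is an absolute constant $c>0$ such that the following holds for $r\ge16$. If $B\in\Z[z]$ is non-zero, $\deg B\le r$ and ${\rm m}(B)<c(\log\log r/\log r)^3$, then $B$ is, up to sign, a product of cyclotomic polynomials and a power of $z$.
\end{thm}

The next lemma is a version of a lemma of Konyagin \cite{kon}, which was extended to several terms by Breuillard and Varj\'u \cite[Proposition 24]{bv1}. We give a short proof by lattices.

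\begin{lem}\label{le:kon}
For each $s\ge1$ there is a constant $C_s$ such that the following holds for large $N$, with
$$
L:=\left\lceil C_s\log N\Big(\frac{\log\log N}{\log\log\log N}\Big)^3\right\rceil .
$$
If $\|b\|_1\le s$ and $b$ is not supported in $\cE$, then $\sum_{\nu\in I}\dist{u_\nu/N}^2>1/4$ for every set $I$ of $L$ consecutive positive integers.
\end{lem}

\begin{proof}
Suppose that the sum is at most $1/4$. Let $t_i$ be the non-zero points of the support of $b$; there are at most $s$ of them. After shifting the index, $I=\{0,\ldots,L-1\}$ and $u_\nu=\sum_i\beta_it_i^\nu$ with $\beta_i\in\F_N^*$. Let $a_\nu\in[-1/2,1/2]$ be congruent to $u_\nu/N$ modulo $1$. Put $r_0:=\lfloor s\log_2N\rfloor$, $n:=L-r_0$ and
$$
w_l:=(a_l,\ldots,a_{l+n-1})\in\R^n,\qquad 0\le l\le r_0 .
$$
These vectors have length at most $1/2$. They lie in the lattice generated by $\Z^n$ and the vectors $(t_i^\nu/N)_{0\le\nu<n}$, in which $\Z^n$ has index at most $N^s$. Hence, if $w_0,\ldots,w_{r-1}$ are linearly independent and span $V$, Hadamard's inequality gives
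\begin{equation}\label{eq:cov}
1\le\operatorname{covol}(\Z^n\cap V)\le N^s2^{-r}.
\end{equation}
So $w_0,\ldots,w_{r_0}$ are dependent. From now on, let $r\le r_0$ be the first index for which $w_r$ lies in the span $V$ of its predecessors. There is a primitive polynomial $B=\sum_lB_lz^l\in\Z[z]$ of degree $r$ with
\begin{equation}\label{eq:rec}
\sum_{l=0}^rB_la_{\nu+l}=0,\qquad 0\le\nu<n .
\end{equation}
Multiplying by $N$ and reducing modulo $N$, we obtain $\sum_i\beta_iB(t_i)t_i^\nu=0$ for $0\le\nu<n$. By Vandermonde's determinant, $B(t_i)=0$ in $\F_N$ for all $i$.

Identify $\R^n$ with the polynomials of degree less than $n$. By (\ref{eq:rec}), the polynomials $z^mB$, $0\le m<n-r$, are orthogonal to $V$, so they span $V^\perp$. By Gauss's lemma they form a basis of $\Z^n\cap V^\perp$. The distance from $z^mB$ to the span of its predecessors is $\|QB\|_2$ for some monic real polynomial $Q$, and
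$$
\|QB\|_2\ge e^{{\rm m}(QB)}\ge e^{{\rm m}(B)}.
$$
Since $V$ is rational, $\Z^n\cap V$ and $\Z^n\cap V^\perp$ have the same covolume. Thus (\ref{eq:cov}) gives $(n-r)\,{\rm m}(B)\le s\log N$, and so ${\rm m}(B)\le2s(\log N)/L$.

If $C_s$ is large enough, Theorem \ref{th:dob} applies with the degree bound $r_0$. Then each $t_i$ satisfies $t_i^m=1$ for some $m$ with $\varphi(m)\le r_0$, and such an $m$ is at most $(\log N)^{9/8}$ for large $N$. Hence $b$ is supported in $\cE$, a contradiction.
\end{proof}

Let $\Sigma_\cE$ be the principal submatrix of $\Sigma$ indexed by $\cE$.

\begin{thm}\label{th:rows}
Suppose that $d\ge(\log N)^2(\log\log N)^3$, and fix $s$. Then $K(b)$ is negligible, uniformly over all $b$ with $\|b\|_1\le s$ which are not supported in $\cE$. Consequently $\|\Sigma-\Sigma_\cE\oplus I\|$ is negligible, and for large $N$
$$
\kappa=\|\Sigma_\cE\|+o(1)\le(\log N)^{9/4}.
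$$
\end{thm}

\begin{proof}
By (\ref{eq:K}), (\ref{eq:D}) and Lemma \ref{le:kon}, we have $|K(b)|\le\exp(-\frac12\lfloor d/L\rfloor)$, and $d/(L\log N)\to\infty$. For the rest, take $s=2$ and note that $1\le\|\Sigma_\cE\|\le|\cE|$.
\end{proof}

\subsection{Typical primes and special primes}

Some rows indexed by $\cE$ are almost equal. Let $J\subset\F_N$ be closed under multiplication, with $\dist{j/N}\le\rho$ for all $j\in J$. Since $\cD(t)\ge1-2\pi^2q^2\dist t^2$, formula (\ref{eq:K}) shows that
\begin{equation}\label{eq:cluster}
dq^2\rho^2\to0\quad\Longrightarrow\quad \min_{i,j\in J}\Sigma_{ij}\to1\quad\text{and}\quad\kappa\ge(1-o(1))|J| .
\end{equation}
The set $J=\{0,1,-1\}$, with $\rho=1/N$, is available for every prime. We next show that, for most primes, nothing else contributes to $\Sigma$.

\begin{thm}\label{th:primes}
There is a set $\mathcal P$ of primes, of relative density one, such that for $N\in\mathcal P$ and $d\ge(\log N)^7$,
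$$
\|\Sigma-\Sigma_{\{0,1,-1\}}\oplus I\|\to0 .
$$
If in addition $q^2d=o(N^2)$, then the eigenvalues of $\Sigma$ are $3,1,\ldots,1,0,0$ up to a uniform error $o(1)$.
\end{thm}

\begin{proof}
Call $N$ {\em bad} if, for some $q$ and some $d\ge(\log N)^7$, there are distinct $i,j\in\cE$, not both in $\{0,1,-1\}$, with $|\Sigma_{ij}|>(\log N)^{-3}$. Let $\mathcal P$ consist of the other primes. Since $|\cE|(\log N)^{-3}\to0$, both conclusions follow from Theorem \ref{th:rows} and (\ref{eq:cluster}). It remains to show that $(U/2,U]$ contains $o(U/\log U)$ bad primes. Put
$$
R:=(\log U)^{9/8},\qquad \delta:=(\log U)^{-10/3}.
$$

Let $N\in(U/2,U]$ be bad, with $i,j,d$ as above. The non-zero elements among $i,j$ generate a subgroup of $\F_N^*$ of some order $h\le R^2$. Choose a generator $g$ and put $\zeta:=e(1/h)$. Under the homomorphism $\Z[\zeta]\to\F_N$, $\zeta\mapsto g$, the elements $i,j$ are the images of numbers $\alpha,\alpha'\in\{0\}\cup\langle\zeta\rangle$. We call the Galois orbit of $(\alpha,\alpha')$ a {\em type} of $N$. The pairs of roots of unity of orders $m$ and $m'$ form $\varphi(\gcd(m,m'))$ orbits. So the number of types is at most
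$$
2R+\sum_{m,m'\le R}\varphi(\gcd(m,m'))=O(R^2\log R).
$$

Fix a type and a representative $(\alpha,\alpha')$; this also fixes $h$. The numbers $\alpha,\alpha'$ are distinct and not both rational. Hence there is $l\in\{1,2\}$ for which $\gamma:=\alpha^l-\alpha'^{\,l}$ is irrational. Let $N$ have this type, and choose $g$ so that $(\alpha,\alpha')$ maps to $(i,j)$. The sequence $u_\nu=i^\nu-j^\nu$, $\nu\ge1$, has period $h$, and (\ref{eq:D}) gives $\sum_{\nu\le d}\dist{u_\nu/N}^2\le\frac32\log\log U$. Therefore
$$
\sum_{\nu=1}^h\dist{u_{l\nu}/N}^2\le\frac{6h\log\log U}{d}\le\frac{\varphi(h)}2\,\delta^2
$$
for large $U$, because $h/\varphi(h)=O(\log\log U)$ and $d\delta^2\ge\frac12(\log U)^{1/3}$. So $\dist{u_{l\nu}/N}\le\delta$ for at least $\varphi(h)/2$ of the integers $\nu\le h$ coprime to $h$.

For these $\nu$, the homomorphisms $\zeta\mapsto g^\nu$ have distinct kernels of norm $N$, and they send $\gamma$ to $u_{l\nu}$. Thus at least $\varphi(h)/2$ prime ideals above $N$ each divide one of the numbers
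$$
\gamma-a,\qquad a\in\Z,\quad |a|\le\delta U .
$$
Each of these numbers is non-zero and has norm of modulus at most $(\delta U+2)^{\varphi(h)}\le(U/2)^{\varphi(h)}$. So it has at most $\varphi(h)$ prime ideal divisors of norm greater than $U/2$. It follows that at most $2(2\delta U+1)$ primes have the given type. The total number of bad primes in $(U/2,U]$ is
$$
O(\delta UR^2\log R)=O\big(U(\log U)^{-13/12}\log\log U\big),
$$
as required.
\end{proof}

\begin{example}\label{ex:special}
Theorem \ref{th:primes} does not hold for all primes. Hooley \cite{hooley} proved that, for large $y$, the product $\prod_{n\le y}(n^2+1)$ has a prime factor greater than $y^{11/10}$. So infinitely many primes $N$ divide some $n^2+1$ with $n\le N^{10/11}$. Taking $J=\{0,\pm1,\pm n\}$ in (\ref{eq:cluster}), we get $\kappa\ge5-o(1)$ along these primes whenever $q^2d=o(N^{2/11})$.

For primes $N=m^h+1$ we can take $J=\{0\}\cup\{\pm m^i:0\le i<h\}$. This gives $\kappa\ge(1-o(1))(2h+1)$ if $q^2d=o(m^2)$. Bunyakovsky's conjecture predicts infinitely many such primes whenever $h$ is a power of $2$.
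\end{example}

\subsection{Related work}

Babadi and Tarokh \cite{bt} studied the Marchenko--Pastur law for random words of linear codes with large dual distance. Haikin, Zamir and Gavish \cite{hzg} gave numerical evidence that random subsets of many deterministic tight frames have universal spectra. Universality of recovery for deterministic and nearly deterministic matrices is studied in \cite{dsl,proj}, mainly when the numbers of rows and columns are proportional. Our matrix has exponentially many columns in $d$. For small $q$ they form neither a linear code nor a tight frame, and universality fails at the upper edge of the spectrum.

The arithmetic input comes from the study of the chain $x\mapsto ax+b$ and of random polynomials modulo a prime \cite{kon,bv1,bv2,hpx}. It is known from these papers that the values of a random polynomial at points of large order are nearly independent. The first assertion of Theorem \ref{th:rows} is a statement of this kind, and we claim no novelty for its mechanism. What we add is the analysis of the points of small order, and their effect on the spectrum. The idea in Lemma \ref{le:mean} of multiplying a mean square bound by a pointwise bound is taken from \cite[Section 3]{bv2}; our mean square bound comes from Weil's theorem.

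Formula (\ref{eq:Lambda}) is the outlier formula for spiked covariance matrices \cite{bbp,bsil}, where the columns are linear images of vectors with independent entries. Our columns are not given in this form, nor are they isotropic as in the work of Chafa\"{\i} and Tikhomirov \cite{ct} on dependent entries. We use Lindeberg's replacement method for resolvents (see \cite{chat}), followed by a low rank perturbation argument as in \cite{bgn}.

\section{Extreme eigenvalues}

In this section $M/N\to\tau\in(0,1)$. In order to treat deterministic and random points together, we isolate the property that we use. Here $N$ need not be prime.

\begin{defn}
A sequence of sampling sets is {\em almost independent} if $D/N^2\to\infty$ and there is a set $\cE$ of indices, $1\le|\cE|\le N^{1/4}$, such that $K(b)$ is negligible, uniformly over all $b$ with $\|b\|_1\le12$ which are not supported in $\cE$.
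\end{defn}

Fix such a sequence. As in Theorem \ref{th:rows}, we have $\kappa=\|\Sigma_\cE\|+o(1)$. Since $M^2/D\to0$, we may draw the frequencies of $T$ independently. Thus $G$ is the Gram matrix of $M$ independent copies of $\xi:=\phi_k$, with $k$ uniform in $\Omega$.

Let $\xi^\sharp$ agree with $\xi$ on $\cE$. Let its other coordinates be uniform on the circle of radius $N^{-1/2}$, independent of each other and of $\xi$. Let $G^\sharp$ be the Gram matrix of $M$ independent copies of $\xi^\sharp$.

\begin{lem}\label{le:swap}
Let $F:\R\to\R$ be the sum of a constant and a smooth function of compact support. Let $\psi$ be smooth with bounded first three derivatives. Then, uniformly in $\rho\ge1$,
$$
\E\,\psi\big(\tr F(G/\rho)\big)-\E\,\psi\big(\tr F(G^\sharp/\rho)\big)=O(N^{-1/2}).
$$
\end{lem}

\begin{proof}
A monomial $\prod_j\xi_j^{p_j}\bar\xi_j^{\,p'_j}$ of degree $n$ has mean $N^{-n/2}K(p-p')$. For $\xi^\sharp$ the mean is the same if $p-p'$ is supported in $\cE$, and is zero otherwise. Hence:
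\begin{itemize}
\item[$(*)$] a polynomial in $\xi,\bar\xi$ of degree at most $12$, with coefficients $O(1)$, has the same mean under both laws up to a negligible error.
\end{itemize}
Moreover, under both laws, every $N\times N$ matrix $A$ satisfies
\begin{equation}\label{eq:quad}
\E\,|\xi^*A\xi-N^{-1}\tr A|^4=O(\|A\|^4N^{-2}).
\end{equation}
By $(*)$ it is enough to check this for $\xi^\sharp$. The block $\cE\times\cE$ contributes at most $2\|A\||\cE|/N$ to the difference inside the modulus. The two mixed blocks contribute $O(\|A\|N^{-1/2})$ in $L^4$, by Khintchine's inequality. So does the remaining block, by the moment inequality for quadratic forms in independent variables \cite[Lemma B.26]{bs}.

The matrix $G$ has the same non-zero eigenvalues as $S:=\sum_{i\le M}\xi_i\xi_i^*$. Passing from $G$ to $S$, or subtracting a constant from $F$, only translates the argument of $\psi$. So we work with $S$ and assume that $F$ has compact support. By the Helffer--Sj\"ostrand formula \cite[Section 2.2]{davies}, there is a complex measure $\omega$ on $\C\setminus\R$ with
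$$
F(\lambda/\rho)=\int\frac{d\omega(z)}{\lambda-z}\quad(\lambda\in\R),\qquad
\int|\operatorname{Im}z|^{-n}\,d|\omega|(z)=O(1)\quad(1\le n\le10).
$$
The bounds are uniform in $\rho\ge1$, since dilation multiplies the $n$-th integral by $\rho^{1-n}$.

We replace the $M$ vectors one at a time. Condition on the sum $S'$ of the other $M-1$ terms. Put $H:=(S'-z)^{-1}$, $y:=|\operatorname{Im}z|^{-1}$ and
$$
\alpha:=\xi^*H\xi,\quad\beta:=\xi^*H^2\xi,\quad\alpha_0:=N^{-1}\tr H,\quad\beta_0:=N^{-1}\tr H^2 .
$$
The Sherman--Morrison formula gives
$$
\tr(S'+\xi\xi^*-z)^{-1}=\tr H-\frac\beta{1+\alpha},\qquad \frac1{1+\alpha}=1-\xi^*(S'+\xi\xi^*-z)^{-1}\xi .
$$
Since $\xi$ is a unit vector, $|\alpha|\le y$, $|\beta|\le y^2$ and $|1+\alpha|^{-1}\le1+y$. The same bounds hold for $\alpha_0,\beta_0$, which are the values of $\alpha,\beta$ at a unit vector with equal coordinates in an eigenbasis of $S'$. Now expand
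\begin{align*}
\frac\beta{1+\alpha}=\frac{\beta_0}{1+\alpha_0}
&+\left[\frac{\beta-\beta_0}{1+\alpha_0}+\frac{\beta(\alpha_0-\alpha)}{(1+\alpha_0)^2}+\frac{\beta(\alpha_0-\alpha)^2}{(1+\alpha_0)^3}\right]\\
&+\frac{\beta(\alpha_0-\alpha)^3}{(1+\alpha_0)^3(1+\alpha)} .
\end{align*}
The bracket is a polynomial of degree at most $6$ in $\xi,\bar\xi$, with coefficients $O(y+y^{10})$. By (\ref{eq:quad}) and $|\alpha-\alpha_0|\le 2y$, its $L^3$ norm is $O((y+y^{10})N^{-1/2})$. The last term has $L^1$ norm $O((y+y^{10})N^{-3/2})$. Integrating against $\omega$ and taking real parts, we obtain
$$
\tr F\big((S'+\xi\xi^*)/\rho\big)=a+Q(\xi)+Q'(\xi).
$$
Here $a$ depends only on $S'$, and $Q$ is a polynomial of degree at most $6$ with coefficients $O(1)$. Under both laws, $\E|Q|^3+\E|Q'|=O(N^{-3/2})$. By Taylor's formula,
$$
\psi(a+Q+Q')=\psi(a)+\psi'(a)Q+\tfrac12\psi''(a)Q^2+O(|Q|^3+|Q'|).
$$
By $(*)$, one replacement changes the mean by $O(N^{-3/2})$. There are $M\le N$ replacements.
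\end{proof}

\begin{lem}\label{le:edges}
For an almost independent sequence of sampling sets,
$$
\lambda_{\min}(G)\to(1-\sqrt\tau)^2\quad\text{and}\quad\lambda_{\max}(G)/\Lambda_\tau(\kappa)\to1\quad\text{in probability.}
$$
\end{lem}

\begin{proof}
We first prove this for $G^\sharp$. Write $G^\sharp=W+Y^*Y$, where $Y$ is the $|\cE|\times M$ matrix of the exceptional rows. The matrix $W$ comes from the other rows and is independent of $Y$. By the Marchenko--Pastur and Bai--Yin theorems \cite[Chapters 3 and 5]{bs}, the spectral distribution of $W$ converges to a law with support $[(1-\sqrt\tau)^2,(1+\sqrt\tau)^2]$, and the extreme eigenvalues of $W$ converge to the endpoints. Also, for $x>(1+\sqrt\tau)^2$,
\begin{equation}\label{eq:g}
N^{-1}\tr(x-W)^{-1}\to g(x),\qquad x=\frac\tau{g(x)}+\frac1{1-g(x)},
\end{equation}
where $g$ decreases strictly from $\sqrt\tau/(1+\sqrt\tau)$ to $0$. Since $Y^*Y$ is positive semidefinite of rank $o(N)$, we get $\lambda_{\min}(G^\sharp)\to(1-\sqrt\tau)^2$ and $\lambda_{\max}(G^\sharp)\ge(1+\sqrt\tau)^2-o(1)$.

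The law of $W$ is invariant under conjugation by diagonal unitary matrices. So we may multiply the columns $y_i$ of $Y$ by independent uniform phases, without changing the law of the spectrum of $G^\sharp$. Then the random matrices $y_iy_j^*$ $(i\ne j)$ and $y_iy_i^*-\Sigma_\cE/N$ are pairwise orthogonal in $L^2$. Since $\|y_i\|^2=|\cE|/N$, every fixed $M\times M$ matrix $A$ satisfies
\begin{equation}\label{eq:Y}
\E\,\big\|YAY^*-N^{-1}(\tr A)\Sigma_\cE\big\|_F^2\le\|A\|_F^2\,\frac{|\cE|^2}{N^2}\le\|A\|^2N^{-1/2}.
\end{equation}

By passing to subsequences we may assume that $\kappa\to\kappa_0\in[1,\infty]$. If $\kappa_0=\infty$, then (\ref{eq:Y}) with $A=I$ gives $\lambda_{\max}(G^\sharp)=\|Y\|^2+O(1)=(\tau+o(1))\kappa$, as claimed. Let $\kappa_0<\infty$ and fix $x>(1+\sqrt\tau)^2$. When $x>\|W\|$, we have
$$
\lambda_{\max}(G^\sharp)<x\quad\Longleftrightarrow\quad\|Y(x-W)^{-1}Y^*\|<1 .
$$
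Apply (\ref{eq:Y}) conditionally on $W$. By (\ref{eq:g}), the last norm tends to $\kappa_0g(x)$ in probability. If $\kappa_0\le1+\tau^{-1/2}$, this is less than $1$ for all such $x$. Otherwise it crosses $1$ at $x=\tau\kappa_0+\kappa_0/(\kappa_0-1)$. Hence $\lambda_{\max}(G^\sharp)\to\Lambda_\tau(\kappa_0)$.

To pass to $G$, use Lemma \ref{le:swap} with $\rho=\Lambda_\tau(\kappa)$. Choose $0\le\psi\le1$ with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$, and let $\epsilon>0$ be small. First take $F\ge0$ equal to $0$ on $[0,1+\epsilon]$ and to $1$ outside $[-1,1+2\epsilon]$. Then both means tend to $0$, so $\lambda_{\max}(G)\le(1+2\epsilon)\rho$ with probability tending to one. Next take $F\ge0$ equal to $1$ on $[1-\epsilon,1+\epsilon]$ and to $0$ outside $[1-2\epsilon,1+2\epsilon]$. Then both means tend to $1$, so $\lambda_{\max}(G)\ge(1-2\epsilon)\rho$ with probability tending to one. The corresponding two choices at the lower edge, with $\rho=1$, give the limit of $\lambda_{\min}(G)$.
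\end{proof}

We can now answer the question of Section 1.

\begin{thm}\label{th:main}
Let $N\ge2q+1$ be prime, $d\ge(\log N)^2(\log\log N)^3$ and $M/N\to\tau\in(0,1)$. The following statements hold in probability.
\begin{enumerate}
\item[(i)] For the Weil points,
$$
\lambda_{\min}(G)\to(1-\sqrt\tau)^2,\qquad\lambda_{\max}(G)/\Lambda_\tau(\|\Sigma_\cE\|)\to1 .
$$
\item[(ii)] If $q^2d=o(N^2)$, then $\lambda_{\max}(G)\ge\Lambda_\tau(3)-o(1)$. If moreover $d\ge(\log N)^7$ and $N$ belongs to the density one set $\mathcal P$, then
$$
\lambda_{\max}(G)\to\Lambda_\tau(3)=
\begin{cases}
(1+\sqrt\tau)^2,&\tau\le1/4,\\
3\tau+3/2,&\tau>1/4 .
\end{cases}
$$
\item[(iii)] The extreme eigenvalues of $G$ tend to $(1\pm\sqrt\tau)^2$ for $N$ independent uniform points in $[0,1]^d$, and also for the Weil points $x_j$ with $j\notin\cE$. If $N\in\mathcal P$ and $d\ge(\log N)^7$, it is enough to delete the two points $x_1$ and $x_{-1}$.
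\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{th:rows}, the Weil points are almost independent, so (i) follows from Lemma \ref{le:edges}. Part (ii) then follows from (\ref{eq:cluster}) and Theorem \ref{th:primes}.

The deletions in (iii) preserve almost independence and replace $\Sigma$ by a principal submatrix. This submatrix has norm $1+o(1)$, by Theorems \ref{th:rows} and \ref{th:primes}. For random points, $\E|K(b)|^2=1/D$ for every $b\ne0$. So, with probability at least $1-(2N+1)^{12}D^{-1/2}\to1$, we have $|K(b)|\le D^{-1/4}$ whenever $0<\|b\|_1\le12$. On this event the points are almost independent and $\kappa=1+o(1)$. In each case Lemma \ref{le:edges} applies.
\end{proof}

\begin{remark}
For $\tau>1/4$, the limit in (ii) exceeds the limit for random points by $2(\sqrt\tau-\frac12)^2$. Along Hooley's primes in Example \ref{ex:special}, the two samplings already differ for $\tau>1/16$. Weil's bound is not used in Theorem \ref{th:main}, which remains valid for $d>\sqrt N+1$, where Theorem \ref{th:xu} gives no information. We do not know the extreme eigenvalues when $d$ lies between $\log N$ and $(\log N)^2$.
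\end{remark}

\section{Weil sums and reconstruction}

For fixed $q$, the matrix $\Phi$ has more columns than rows once $d$ exceeds a constant multiple of $\log N$. An averaged form of Theorem \ref{th:rows} holds almost down to this point. Fix integers $a,a'\ge0$ with $s:=a+a'\ge1$. For $t\in\F_N^s$, put $b(t):=\sum_{i\le a}\delta_{t_i}-\sum_{i>a}\delta_{t_i}$.

\begin{lem}\label{le:mean}
Suppose that $d\ge\log N(\log\log N)^4$. Then, for every $A$,
$$
\sum_{t:\ \operatorname{supp}b(t)\not\subset\cE}|K(b(t))|=O\big(N^{s/2}(\log N)^{-A}\big).
$$
\end{lem}

\begin{proof}
Let $n:=\lceil s\log N\rceil$. Split the product (\ref{eq:K}) as $K_1K_2K_3$, according to the ranges $\nu\le n$, $n<\nu\le2n$ and $\nu>2n$. For $i=1,2$, let $P(z):=\sum_\nu(k_\nu-k'_\nu)z^\nu$, where $\nu$ runs over the $i$-th range and $k,k'$ are independent and uniform in $\Omega$. Since $2q<N$, the polynomial $P$ is zero modulo $N$ with probability $(2q+1)^{-n}\le N^{-s}$. Otherwise Weil's bound \cite{weil} gives $|S(P)|\le(2n-1)\sqrt N$, where $S(P):=\sum_je(P(j)/N)$. Hence
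$$
\sum_t|K_i(b(t))|^2=\E\Big[S(P)^a\,\overline{S(P)}^{\,a'}\Big]\le(2n)^sN^{s/2}.
$$
By the Cauchy--Schwarz inequality, $\sum_t|K_1K_2|$ has the same bound. If $b(t)$ is not supported in $\cE$, then Lemma \ref{le:kon} gives $|K_3|\le\exp(-\frac12\lfloor(d-2n)/L\rfloor)$. This is smaller than any fixed power of $1/\log N$, since $(d-2n)/(L\log\log N)\to\infty$.
\end{proof}

\begin{thm}
Suppose that $d\ge\log N(\log\log N)^4$ and that $k$ is uniform in $\Omega$. Then
$$
\frac1{\sqrt N}\sum_{j\in\F_N}e\Big(\frac{k_1j+\cdots+k_dj^d}N\Big)
$$
converges in distribution to a standard complex Gaussian variable. In particular, this holds for polynomials with coefficients in $\{-1,0,1\}$.
\end{thm}

\begin{proof}
The mixed moment of order $(a,a')$ is $N^{-s/2}\sum_tK(b(t))$. By Lemma \ref{le:mean}, we need only consider those $t$ for which $b(t)$ is supported in $\cE$. For such $t$, the entries outside $\cE$ cancel in pairs. So there are $O(|\cE|^sN^{(s-1)/2})$ such tuples with an entry in $\cE$. The other ones exist only if $a=a'$. They have $K(b(t))=K(0)=1$, and there are $(a!+o(1))N^a$ of them. Thus the moment tends to $a!$ if $a=a'$, and to $0$ otherwise. These are the Gaussian moments.
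\end{proof}

Finally, we show that the exceptional rows do not obstruct reconstruction. Recall that BP minimizes the $\ell_1$ norm of the coefficients subject to the samples. Given Lemma \ref{le:mean}, the proof follows the usual argument for random signals \cite[Chapter 14]{fr}.

\begin{thm}\label{th:bp}
Fix $\epsilon>0$. Suppose that $d\ge\log N(\log\log N)^4$, $d\log D=o(\sqrt N)$ and
$$
N\ge(1+\epsilon)M\log D .
$$
Let $f$ have a uniformly random support $T$ of size $M$. Let the phases of its coefficients be uniform, and independent of each other and of $T$; the moduli are arbitrary. Then BP recovers $f$ from the Weil points with probability tending to one.
\end{thm}

\begin{proof}
Put $\mu:=d/\sqrt N$ and $\eta:=N^{-1}\sum_{i\ne j}|\Sigma_{ij}|$. Lemma \ref{le:mean} with $a=a'=1$, together with the bound on $|\cE|$, gives $\eta=O((\log N)^{-2})$.

We first bound $\lambda_{\min}(G)$. Choose $T$ in two stages: draw $n:=N^3$ independent frequencies, which are distinct with probability tending to one, and keep a random $M$ of them. Let $\Psi$ be the submatrix of $\Phi$ formed by these $n$ columns and by the rows $i$ with $\sum_{j\ne i}|\Sigma_{ij}|\le1$. At most $\eta N$ rows are lost. So the columns of $\Psi$ have equal squared norms, at least $1-\eta$, and inner products of modulus at most $\mu+\eta$. The mean of $(N/n)\Psi\Psi^*$ has norm at most $2$, and each entry has variance at most $1/n$. Hence $\|\Psi\|^2\le3n/N$ with probability tending to one. Since $(\mu+\eta+M/N)\log N\to0$, Theorem \ref{th:tropp} applies to the normalized $\Psi$. It gives
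$$
\lambda_{\min}(G)\ge\lambda_{\min}(\Psi_T^*\Psi_T)=1-o(1)\quad\text{in probability.}
$$

Next, regard the elements $l$ of $T$ as independent, and fix $k\in\Omega$. The variables $|\langle\phi_l,\phi_k\rangle|^2\mathbf 1_{l\ne k}$ lie in $[0,\mu^2]$ and have mean at most $\phi_k^*\Sigma\phi_k/N\le(1+\eta)/N$. By Chernoff's inequality, their sum exceeds $((1+2\epsilon/3)\log D)^{-1}$ with probability at most $\exp(-c_\epsilon/(\mu^2\log D))$. This is $o(1/D)$, because $\mu\log D\to0$. So, with probability tending to one,
$$
\|G^{-1}\Phi_T^*\phi_k\|^2\le\frac1{(1+\epsilon/2)\log D}\qquad\text{for all }k\notin T .
$$

Let $\sigma$ be the vector of phases and $v:=\Phi_TG^{-1}\sigma$, so that $\Phi_T^*v=\sigma$. By \cite[Theorem 4.26]{fr}, BP recovers $f$ if $|\phi_k^*v|<1$ for all $k\notin T$. Independent uniform phases satisfy
$$
\Pr\big(|w^*\sigma|\ge u\|w\|\big)\le(1-\gamma)^{-1}e^{-\gamma u^2},\qquad 0<\gamma<1,
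$$
for all $w\ne0$ and $u>0$ \cite[Corollary 8.10]{fr}. Thus the conditional probability of failure is at most $(1-\gamma)^{-1}D^{1-\gamma(1+\epsilon/2)}$. This tends to zero if $\gamma$ is close enough to $1$.
\end{proof}

\begin{remark}
The signal model of Theorem \ref{th:bp} includes the complex Gaussian coefficients used in the experiments of \cite{xu}. For fixed $q$, the theorem lowers the number of Weil points from order $d^2M^2$ to order $dM$. Unlike Theorem \ref{th:xu}, it concerns most polynomials rather than all of them, and it does not cover OMP.
\end{remark}

\end{document}
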